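# Unknown Symmetry Suffices for Learning the Multi-Agent Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent reinforcement learning scales to large populations when the agents fall into a few known classes of exchangeable agents. We show that for the linear quadratic regulator (LQR), neither exchangeability nor knowledge of the classes is needed. Suppose the dynamics of $n$ agents of fixed dimension commute with an arbitrary unknown permutation group that has $L$ orbits. Given a stabilizing gain and well-conditioned noise, the minimax regret per agent over $T$ steps is
$$\Theta\Big(\min\big\{T,\sqrt{(L+\log n)\,T}\big\}\Big).$$
The bounds match up to constants, and one algorithm attains them for all $L$ at once. In the worst case, ignorance of the group only replaces $L$ by $L+\log n$. The algorithm controls the system long before it could identify it, because it feeds back filtered estimates of the disturbances. We also show that exploring and then committing to a static gain needs $\Omega(n)$ steps, and that the result fails under common noise.

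**Keywords:** Linear Quadratic Regulator, Multi-Agent Reinforcement Learning, Partial Exchangeability, Hidden Symmetry, Minimax Regret

## 1. Introduction

A team of $n$ agents with unknown linear dynamics has about $n^2$ unknown interactions. Treated as one large LQR, it has regret of order $\sqrt{nT}$ per agent (Simchowitz and Foster, 2020), which is no better than not learning until $T$ exceeds $n$. Mean-field methods avoid this through symmetry. Luo et al. (2019) accommodate heterogeneous agents by assuming *partial exchangeability* (Arabneydi and Mahajan, 2016): the population splits into $L$ known classes, and every permutation within a class leaves the system unchanged. The problem then separates into $L+1$ small LQRs.

This assumption is restrictive in two ways. Agents of the same kind are often not exchangeable: vehicles on a ring road all play the same role, but each has its own neighbors. The learner must also be told the symmetry, since the separation is a change of coordinates built from it. We ask whether the mere existence of symmetry makes a large team learnable. There are reasons for doubt. In linear bandits, an arbitrary unknown permutation symmetry is of no use (Tran et al., 2024). In control, a short trajectory leaves most directions unvisited, and one misjudged direction can make the closed loop unstable.

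We make three contributions. First, we determine the minimax regret under an unknown symmetry group, up to constants, jointly in the number of agents, their dimension, the number of orbits and the horizon (Theorem 1). For agents of fixed dimension, order $(L+\log n)/\varepsilon^2$ steps are necessary and sufficient for regret $\varepsilon$ per agent and step. Second, we prove an oracle inequality for online LQR over any finite family of subspaces (Theorem 2). It has no burn-in period and no logarithmic factor, and it tolerates misspecification. Third, we prove that static gains do not suffice after isotropic exploration, and that two natural relaxations of the hypotheses destroy the result (Propositions 1 and 2).

These results are statistical. The learner is centralized and model-based, and a direct implementation takes time at least exponential in $n$. Whether the same regret is attainable in polynomial time remains open.

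### 1.1 Related Work

For the unstructured LQR, Simchowitz and Foster (2020) determined the regret up to logarithms for long horizons. Better bounds are known when the structure is given. Gagrani et al. (2020) obtain Bayesian regret $\tilde O(L^{3/2}\sqrt T)$ per agent for a known partition. Sudhakara et al. (2023) treat a known coupling matrix, and Lee et al. (2024) a given, possibly misspecified, subspace of models. Other high-dimensional results use sparsity with identifiability conditions (Ibrahimi et al., 2012), a decaying noise spectrum (Perdomo et al., 2021), or uncertainty that enters through a known input channel (Boveiri and Mohajerin Esfahani, 2026).

Unknown symmetry has been studied in linear bandits (Tran et al., 2024), regression (Soleymani et al., 2026) and system identification (Tahmasebi and Weber, 2026). The last is closest to our setting, but it concerns recovering the dynamics and not the cost of controlling them. Like Tran et al., we treat the unknown group as a model selection problem. Our count of the models adapts an argument of Pyber for minimally transitive groups, presented by Xia and Zheng (2026).

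Several tools have earlier sources. Disturbance feedback is classical and was brought to online control by Agarwal et al. (2019). Plevrakis and Hazan (2020) observed that least squares recovers disturbances without exploration; see also Cassel et al. (2022). Their bounds are polynomial in the dimension. Ours uses exponential weights in the spirit of Leung and Barron (2006). Our estimator is penalized least squares (Birgé and Massart, 2001). Our stopping rule uses the fact that an estimator's error is easier to estimate than the parameter itself (Robins and van der Vaart, 2006; Foster et al., 2019). Lemma 1 is a global form of the Riccati perturbation bounds of Mania et al. (2019) and Simchowitz and Foster (2020).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. The all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$. For a probability measure $\mu$, $\mu(f)$ is the mean of $f$. Positive constants $c,C$ may change from line to line and depend only on the numbers $\kappa,\rho$ of §2. In lower bounds they are absolute.

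## 2. Background

We recall the LQR in §2.1 and state the learning problem in §2.2.

### 2.1 Linear Quadratic Regulator

Each of $n$ agents has a state and an action in $\mathbb R^d$. Let $N=nd$. The joint state obeys
$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta z_t+w_t,\qquad x_0=0,$$
where $\Theta=[A\ B]$, $z_t=(x_t,u_t)$, and the $w_t\sim\mathcal N(0,\Phi)$ are independent. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$.

The optimal average cost is $\operatorname{tr}(P\Phi)$ and is attained by $u_t=-Kx_t$, where
$$K=(R+B^\top PB)^{-1}B^\top PA,\qquad F=A-BK,\qquad P=Q+A^\top PF=Q+K^\top RK+F^\top PF.\tag{1}$$

We often use the following consequence of Young's convolution inequality. If $y_{t+1}=Yy_t+g_t$ and $\sum_{j\ge0}\|Y^j\|\le C$, then
$$\sum_{t=a}^{b}\|y_t\|^2\le C\Big(\|y_a\|^2+\sum_{t=a}^{b-1}\|g_t\|^2\Big).\tag{2}$$

### 2.2 Online Learning

A learner observes the joint state along one trajectory and chooses actions causally, possibly at random. Its regret is
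$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-T\operatorname{tr}(P\Phi).$$
When this is finite, completing the square and telescoping give
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}(u_t+Kx_t)^\top(R+B^\top PB)(u_t+Kx_t)-\mathbb E\,x_T^\top Px_T.\tag{3}$$

The learner knows $T$, $Q$, $R$, a gain $K_0$, and numbers $\kappa\ge1$ and $\rho\in(0,1)$. It knows neither $\Theta$ nor $\Phi$.

**Assumption 1 (Stabilizing gain).** We have $\|K_0\|\le\kappa$, and $\Theta$ belongs to the compact set
$$\mathcal S=\big\{[A\ B]:\ \|[A\ B]\|\le\kappa,\ \ \|(A-BK_0)^j\|\le\kappa\rho^j\text{ for all }j\ge0\big\}.$$

**Assumption 2 (Conditioning).** The eigenvalues of $Q$, $R$ and $\Phi$ lie in $[1/\kappa,\kappa]$.

These are quantitative forms of the usual stability and positivity assumptions. We write $F_0=A-BK_0$.

## 3. Multi-Agent Reinforcement Learning with Hidden Symmetry

We define the class of systems in §3.1 and give the algorithm in §3.2.

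### 3.1 Types of Agents

Let $A^{i,j}$ and $B^{i,j}$ denote the $d\times d$ blocks of $A$ and $B$.

**Definition 1 (System with $L$ types).** For a group $G\le\mathrm{Sym}(n)$, let $V_G$ be the space of all $[A\ B]$ such that $A^{g(i),g(j)}=A^{i,j}$ and $B^{g(i),g(j)}=B^{i,j}$ for all $g\in G$ and all $i,j$. A system has *at most $L$ types* if $\Theta\in V_G$ for some $G$ with at most $L$ orbits on the agents.

Partial exchangeability is the case in which $G$ is the product of the full symmetric groups of the classes. Homogeneous systems on rings, tori, hypercubes and all other vertex-transitive networks have one type, whether their interactions are sparse or dense. Every system has at most $n$ types. We do not require $Q$, $R$, $\Phi$ or $K_0$ to be invariant.

Let $r(G)$ be the number of orbits of $G$ on ordered pairs of agents. Every pair can be moved so that its first entry is one of $L$ orbit representatives. Hence
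$$\dim V_G=2d^2r(G)\le 2d^2nL.\tag{4}$$

### 3.2 The Algorithm

**Definition 2 (Weighted family).** A weighted family is a finite set $\mathcal V$ of subspaces of $\mathbb R^{N\times2N}$, with weights $H(V)\ge\max\{N,\dim V\}$ such that $\sum_Ve^{-H(V)}\le1$.

The algorithm takes any weighted family as input. It discards the subspaces that miss $\mathcal S$ and adjoins the full space with weight $2N^2$. After this, $\sum_Ve^{-H(V)}\le2$. It uses three ingredients.

*Estimator.* For a constant $\beta$ fixed in Lemma 2, let $\hat\Theta_m$ minimize
$$\sum_{t=1}^m\|x_{t+1}-\Theta'z_t\|^2+\beta H(V)\qquad\text{over }V\in\mathcal V,\ \Theta'\in V\cap\mathcal S.$$

*Error estimate.* Let $I_1=\{2m+1,\dots,3m\}$ and $I_2=\{4m+1,\dots,5m\}$. Put $r_t=x_{t+1}-\hat\Theta_mz_t$ and $S_i=m^{-1}\sum_{t\in I_i}r_tz_t^\top$. Define
$$\hat e_m=\begin{cases}m^{-1}\sum_{t\in I_1}\|r_t\|^2-\|x_1\|^2,&m\le\sqrt N,\\[2pt] \langle S_1,S_2\rangle,&m>\sqrt N.\end{cases}$$

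*Prior.* Let $\epsilon_V=\min\{1,\sqrt{H(V)/(NT)}\}$. Take an $\epsilon_V$-net of $V\cap\mathcal S$ in operator norm with at most $(3\kappa/\epsilon_V)^{\dim V}$ points. The prior $\mu$ draws $V$ with probability proportional to $e^{-H(V)}$, and then a uniform point of its net.

**Algorithm 1.**

**Exploration phase.** Play $u_t=-K_0x_t+\eta_t$, where $\eta_0=0$ and the other $\eta_t\sim\mathcal N(0,I)$ are independent. For each $m$ in the grid $\{2^j\lceil\sqrt T\rceil:j\ge0\}$, compute $\hat\Theta_m$ and $\hat e_m$ on observing $x_{5m+1}$. Let $\hat m$ be the first $m$ with $T\hat e_m\le Nm$. Stop at time $\tau=\min\{T,5\hat m+1\}$.

**Control phase.** Let $\hat K,\hat F$ be given by (1) for $\hat\Theta=\hat\Theta_{\hat m}$. Set $\xi_\tau=0$ and $\mu_\tau=\mu$. For $t=\tau,\dots,T-1$:

1. Play $u_t=-K_0x_t+(K_0-\hat K)\xi_t$ and observe $x_{t+1}$.
2. Set $\mu_{t+1}(\Theta')\propto\mu_t(\Theta')\exp\big(-\|x_{t+1}-\Theta'z_t\|^2/(8\kappa)\big)$.
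3. Set $\hat w_t=x_{t+1}-\sum_{\Theta'}\mu_{t+1}(\Theta')\,\Theta'z_t$.
4. Set $\tilde w_t=\hat w_t$ if $\sum_{s=\tau}^t\|\hat w_s\|^2\le16\kappa NT$, and $\tilde w_t=0$ otherwise.
5. Set $\xi_{t+1}=\hat F\xi_t+\tilde w_t$.

The gain $\hat K$ acts on the simulated state $\xi_t$, so it need not stabilize the real system. If the actions excite a direction in which the model is wrong, Step 2 corrects the error before it is fed back. For this reason Step 3 uses $\mu_{t+1}$ and not $\mu_t$.

## 4. Main Results

We state the regret bounds in §4.1 and their limits in §4.2. The two theorems are proved in §4.3 and §4.4 from lemmas whose proofs appear in §5.

### 4.1 Minimax Regret

Define
$$\mathfrak R=n\min\Big\{dT,\ \sqrt{d\,(d^2L+\log n)\,T}\Big\}.$$

**Theorem 1 (Minimax regret under hidden symmetry).**

(a) There is a learner, given neither the group nor $L$, such that $\mathrm{Reg}_T\le C\,\mathfrak R$ for every $L$ and every system with at most $L$ types that satisfies Assumptions 1 and 2.

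(b) There are absolute constants $c,T_0$ with the following property. For all $n,d\ge1$, $1\le L\le n$ and $T\ge T_0$, every learner has $\mathrm{Reg}_T\ge c\,\mathfrak R$ on some system with at most $L$ types, $Q=R=\Phi=I$, $A=I/2$ and $\|B\|\le1/2$.

The systems in (b) satisfy both assumptions with $K_0=0$, $\kappa=1$ and $\rho=1/2$. The case $L=n$ recovers the unstructured rate $\sqrt{N^3T}$, without logarithms or burn-in. Part (a) follows from a general inequality.

**Theorem 2 (Oracle inequality).** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathrm{Reg}_T\le CNT$. Moreover, for every $V_0\in\mathcal V$ and $\Theta_0\in V_0\cap\mathcal S$,
$$\mathrm{Reg}_T\le C\Big(\sqrt{NT\,H(V_0)}+NT\,\|\Theta-\Theta_0\|^2\Big).$$

The second term shows that approximate symmetry is enough. Other weighted families give the following bounds.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $T\ge T_0$ in the lower bounds.

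(i) If the group is known and has at most $L$ orbits, regret $Cn\min\{dT,\sqrt{d^3LT}\}$ is attainable. This is optimal up to constants for some such group.

(ii) Let $d=1$. If the system is partially exchangeable with an unknown partition into $L\le\sqrt n$ classes, regret $Cn\sqrt{T\log(2L)}$ is attainable. Regret $cn\sqrt T$ is unavoidable with at most two classes.

(iii) If each row of $\Theta$ has at most $s\le 2N$ nonzero entries, in unknown positions, regret $CN\sqrt{sT\log(2eN/s)}$ is attainable.

By (ii), under partial exchangeability the regret per agent is independent of $n$ even when the partition is hidden.

### 4.2 Limits

Algorithm 1 uses a nonlinear, history-dependent controller. Ending the exploration with a static gain would not work, even with two exchangeable classes.

**Proposition 1 (Static gains need $\Omega(n)$ steps of isotropic exploration).** Let $d=1$, $A=I/2$, $Q=\Phi=I$ and $R=28^{-2}I$. Put $B_0=I/28$ and $B_\sigma=B_0-\sigma\sigma^\top/(2n)$ for $\sigma\in\{\pm1\}^n$. Suppose a method plays independent $\mathcal N(0,I)$ actions for $m\le n/20$ steps and then returns a gain. At least one of the following holds, where $\delta>0$ is absolute.

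- Under $B_0$, with probability at least $1/2$, the average cost of the gain exceeds the optimum by more than $\delta n$.
- Under some $B_\sigma$, with probability at least $1/4$, the gain is destabilizing.

The next result shows that two relaxations of the hypotheses bring back the unstructured lower bound.

**Proposition 2.** Let $d=1$, $n\ge2$, $T\ge T_0$, $A=I/2$, $Q=R=I$ and $\|B\|\le1/2$. Every learner has worst-case regret at least $cn\min\{T,\sqrt{nT}\}$ on each of the following classes.

(i) *Common noise:* $\Phi=I+\mathbf 1\mathbf 1^\top$, and the system is partially exchangeable with at most two unknown classes.

(ii) *Equal aggregate couplings:* $\Phi=I$, and all row and column sums of $B$ are equal.

Part (i) contrasts with the known-partition bounds of Gagrani et al. (2020), which allow common noise. In part (ii) the population mean has closed dynamics, and the agents form a one-cell equitable partition (Rahmani et al., 2009). Thus equitable partitions cannot replace orbits in Definition 1.

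### 4.3 Proof of Theorem 2

Put $H=H(V_0)$, $\alpha=\|\Theta-\Theta_0\|$ and
$$m^*=\sqrt{TH/N}+T\alpha^2\ \ge\sqrt T.$$
The claimed bound is $CNm^*$. The proof has three steps. We first show that exploration stops in time and with a small Frobenius error. We then show that the disturbances are recovered accurately. Finally, we bound the regret by these two errors.

We begin with a deterministic lemma. For a system in $\mathcal S$, define $\Xi_j=(K_0-K)F^j$.

**Lemma 1 (Global perturbation bound).** On $\mathcal S$ we have $\|P\|,\|K\|\le C$ and $\|F^j\|\le C(1-c)^j$. For all $\Theta,\hat\Theta\in\mathcal S$,
$$\sum_{j\ge0}\|\hat\Xi_j-\Xi_j\|_F^2\le C\|\hat\Theta-\Theta\|_F^2.$$

Let $v_t=u_t+K_0x_t$, so that $x_{t+1}=F_0x_t+Bv_t+w_t$. The truncation ensures $\sum_t\|\tilde w_t\|^2\le16\kappa NT$. Applying (2) first to $\xi$ and then to $x$ gives
$$\mathbb E\sum_{t<T}\|z_t\|^2\le CNT.\tag{5}$$
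This proves $\mathrm{Reg}_T\le CNT$. We may therefore assume $H\le NT$.

**Step 1: exploration.** For the analysis, continue the exploration trajectory forever with the same noises. This defines $\hat\Theta_m$ and $\hat e_m$ for every $m$. Write $\Delta_m=\Theta-\hat\Theta_m$.

**Lemma 2 (Estimation).** For a suitable $\beta=\beta(\kappa,\rho)$, every $m\ge1$, every $V_0\in\mathcal V$ and every $\Theta_0\in V_0\cap\mathcal S$,
$$\mathbb E\big(\|\Delta_m\|_F^2-C\|\Theta-\Theta_0\|_F^2\big)_+\le CH(V_0)/m.$$
In particular, taking the full space gives $\mathbb E\|\Delta_m\|_F^2\le CN^2/m$.

**Lemma 3 (Validation).** For every $m\ge1$ there is a random variable $e_m$ such that
$$c\|\Delta_m\|_F^2\le e_m\le C\|\Delta_m\|_F^2,\qquad \mathbb E|\hat e_m-e_m|\le CN/m.$$

We have $\|\Theta-\Theta_0\|_F^2\le N\alpha^2$ and $H\ge N$. The two lemmas therefore give $\mathbb E(\hat e_m-C_1N\alpha^2)_+\le CH/m$ for some $C_1\ge1$. At a grid point $m\ge2C_1m^*$ we have $C_1N\alpha^2\le Nm/(2T)$, so Markov's inequality yields
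$$\mathbb P(\hat m>m)\le\mathbb P(\hat e_m>Nm/T)\le\frac{CTH}{Nm^2}\le C(m^*/m)^2.$$
The first such grid point is at most $4C_1m^*$. Summing over the geometric grid gives $\mathbb E\hat m\le Cm^*$. By (2) and Wald's identity,
$$\mathbb E\Big[\sum_{t<\tau}\|z_t\|^2+\|x_\tau\|^2\Big]\le CN\,\mathbb E\tau\le CNm^*.\tag{6}$$
The stopping rule and Lemma 3 give, with the sum taken over the grid,
$$T\,\mathbb E\|\hat\Theta-\Theta\|_F^2\le CN\,\mathbb E\hat m+CT\sum_m\mathbb E|\hat e_m-e_m|\le CNm^*+CN\sqrt T\le CNm^*.\tag{7}$$

**Step 2: disturbances.** The next bound needs no excitation and has no explicit dependence on the dimension.

**Lemma 4 (Filtering).** For every $\Theta_1$ in the support of $\mu$,
$$\mathbb E\sum_{t=\tau}^{T-1}\|\tilde w_t-w_t\|^2\le32\kappa\log\frac1{\mu(\Theta_1)}+4\,\mathbb E\sum_{t=\tau}^{T-1}\|(\Theta_1-\Theta)z_t\|^2+\kappa.$$

Choose $\Theta_1$ in the net of $V_0\cap\mathcal S$ within $\epsilon=\sqrt{H/(NT)}$ of $\Theta_0$. Then
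$$\log\frac1{\mu(\Theta_1)}\le\log2+H+H\log(3\kappa/\epsilon)\le CH/\epsilon=C\sqrt{NTH}.$$
By (5), the second term in Lemma 4 is at most $C(\epsilon^2+\alpha^2)NT$. Since $\epsilon^2NT=H\le\sqrt{NTH}$, we obtain
$$\mathbb E\sum_{t=\tau}^{T-1}\|\tilde w_t-w_t\|^2\le CNm^*.\tag{8}$$

**Step 3: regret.** In this step, sums over $t$ run from $\tau$ to $T-1$. Let $x^*_\tau=0$, $x^*_{t+1}=Fx^*_t+w_t$ and $v^*_t=(K_0-K)x^*_t$. Then
$$x_{t+1}-x^*_{t+1}=F_0(x_t-x_t^*)+B(v_t-v_t^*),\qquad u_t+Kx_t=(v_t-v_t^*)-(K_0-K)(x_t-x_t^*).$$
By (2),
$$\sum_t\|u_t+Kx_t\|^2\le C\|x_\tau\|^2+C\sum_t\|v_t-v_t^*\|^2.\tag{9}$$
Unrolling the recursions for $\xi$ and $x^*$ gives
$$v_t-v_t^*=\sum_{s=\tau}^{t-1}\hat\Xi_{t-1-s}(\tilde w_s-w_s)+\sum_{s=\tau}^{t-1}(\hat\Xi_{t-1-s}-\Xi_{t-1-s})\,w_s.$$

Since $\sum_j\|\hat\Xi_j\|\le C$, the squared norms of the first term sum to at most $C\sum_t\|\tilde w_t-w_t\|^2$. On $\{\tau<T\}$, the history up to the stopping time $\tau$ determines $\hat\Theta$, and the noises $w_s$ with $s\ge\tau$ are independent of this history. By Lemma 1, the second term therefore has conditional mean square at most $C\|\hat\Theta-\Theta\|_F^2$ for each $t$.

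Thus (7) and (8) give $\mathbb E\sum_t\|v_t-v_t^*\|^2\le CNm^*$. Combining this with (3), (6) and (9) proves the theorem. ∎

### 4.4 Proof of Theorem 1

For the upper bound we need to count the spaces $V_G$.

**Lemma 5.** There are at most $\exp(Cn\log n)$ distinct spaces $V_G$, where $C$ is absolute.

Let $\mathcal V$ consist of these spaces, with $H(V)=\dim V+N+\log|\mathcal V|$. If $G$ has at most $L$ orbits, (4) and Lemma 5 give $H(V_G)\le Cn(d^2L+\log n)$. Theorem 2 with $\Theta_0=\Theta$ proves (a).

All our regret lower bounds come from the next lemma. A *partial isometry* is a matrix whose singular values are all $0$ or $1$.

**Lemma 6 (Lower bound from a packing).** Let $A=I/2$, $Q=R=I$, $\Phi\succ0$, $\operatorname{tr}\Phi\le2N$ and $s=\|\Phi\|$. Let $\mathcal M$ be a set of $e^h\ge2$ partial isometries such that $\Phi M=sM$ and $s\|M-M'\|_F^2\ge N/2$ for all distinct $M,M'\in\mathcal M$. If $T$ exceeds an absolute constant, then for every learner there are $M\in\mathcal M$ and $\epsilon\le1/3$ such that, for $B=\epsilon M$,
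$$\mathrm{Reg}_T\ge c\min\{NT,\sqrt{sNTh}\}-CN.$$

We apply it twice with $\Phi=I$.

*A known group.* Let $\ell=\lceil L/2\rceil$, $b=\lfloor n/\ell\rfloor$ and $p=d\ell$. Arrange $b\ell\ge n/2$ of the agents in $\ell$ rings of length $b$. Let $G$ be generated by one permutation that rotates every ring and cycles the remaining agents. It has at most $L$ orbits, since no agents remain when $L=1$.

Let $\Pi$ be the cyclic shift on $\mathbb R^b$, and let $E_j$ be the spectral projections of $\Pi+\Pi^\top$. They have rank at most two and commute with $\Pi$. For orthogonal $p\times p$ matrices $O_j$, the matrix $(\sum_jE_j\otimes O_j)\oplus0$ is a partial isometry that commutes with $G$. Lemma 9 gives a set of such matrices with squared distances at least $bp\ge N/2$ and with
$$h\ge bp^2/16\ge nd^2L/64.$$

*A ring in unknown order.* Take $M=\Pi\otimes I_d$, where $\Pi$ now ranges over the $(n-1)!$ permutation matrices of $n$-cycles. Each such system has one type. At most $2^n\lfloor n/2\rfloor!$ permutations differ from a given one in fewer than $n/2$ places. Greedy selection therefore gives squared distances at least $N$ and $h\ge cn\log n$, provided $n$ exceeds an absolute constant. For smaller $n$, the first construction already has $h\ge cn\log n$.

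The better of the two constructions gives $\mathrm{Reg}_T\ge c\,\mathfrak R-CN$. Since $\mathfrak R\ge N\sqrt T$, the last term is absorbed when $T\ge T_0$. This proves (b). ∎

## 5. Technical Proofs

### 5.1 Proof of Lemma 1

Comparison with the gain $K_0$ gives
$$I/\kappa\preceq P\preceq\sum_{j\ge0}(F_0^j)^\top(Q+K_0^\top RK_0)F_0^j\preceq CI.$$
By (1), $\|K\|\le C$ and $F^\top PF\preceq P-Q\preceq(1-c)P$. This gives the geometric decay of $\|F^j\|$.

Put $\Psi=BR^{-1}B^\top$. Equation (1) implies $RK=B^\top PF$, and hence $A=(I+\Psi P)F$. The same holds with hats. Subtracting $\hat P=Q+\hat F^\top\hat P\hat A$ from $P=Q+A^\top PF$ gives
$$P-\hat P=(A-\hat A)^\top PF+\hat F^\top\hat P(A-\hat A)+\hat A^\top PF-\hat F^\top\hat PA.$$
The last two terms combine to $\hat F^\top[P-\hat P+\hat P(\hat\Psi-\Psi)P]F$. Therefore
$$P-\hat P=\hat F^\top(P-\hat P)F+Y,\qquad\text{where }\|Y\|_F\le C\|\hat\Theta-\Theta\|_F.$$
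Iterating gives $P-\hat P=\sum_j(\hat F^\top)^jYF^j$, so $\|P-\hat P\|_F\le C\|\hat\Theta-\Theta\|_F$. By (1), the same bound holds for $\|K-\hat K\|_F$ and $\|F-\hat F\|_F$.

Finally, $\hat F^j-F^j=\sum_{i<j}\hat F^i(\hat F-F)F^{j-1-i}$. Hence
$$\|\hat\Xi_j-\Xi_j\|_F\le C(j+1)(1-c)^j\|\hat\Theta-\Theta\|_F,$$
and we square and sum over $j$. ∎

### 5.2 Proof of Lemma 2

During exploration, $(z_t,w_t)_{t=1}^m$ is a centered Gaussian vector. By (2), its covariance has norm at most $C$. Since $z_t$ contains the fresh noises $w_{t-1}$ and $\eta_t$, we also have $cI\preceq\mathbb Ez_tz_t^\top\preceq CI$ for $t\ge1$. Define
$$X(D,D')=\sum_{t=1}^m\big(\langle Dz_t,D'z_t\rangle-\mathbb E\langle Dz_t,D'z_t\rangle\big),\qquad Y(D)=\sum_{t=1}^m\langle w_t,Dz_t\rangle.$$
Both are centered quadratic forms in this Gaussian vector. Their matrices have Frobenius norms at most $\sqrt m\|D\|\|D'\|_F$ and $\sqrt m\|D\|_F$. Their operator norms are at most $\|D\|\|D'\|$ and $\|D\|$.

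Fix $V\in\mathcal V$, $y>0$ and $\delta\in(0,1)$, and let $h=H(V)+y$. The space $V+\mathbb R\Theta$ has dimension at most $2H(V)$. Equip it with the norm
$$\nu(D)=\delta\sqrt{m/h}\,\|D\|_F+\|D\|.$$
Its unit ball has a $1/4$-net with at most $9^{2H(V)}$ points. By Lemma 7 with $v=10h$, the bounds $|X|,|Y|\le Ch/\delta$ hold on the net, except with probability
$$4\cdot9^{4H(V)}e^{-10h}\le4e^{-H(V)-y}.$$
By bilinearity and linearity, they extend to the unit ball at the cost of a factor two.

A union bound over $V$ now shows the following. With probability at least $1-8e^{-y}$, for all $V$ and all $D\in(V\cap\mathcal S)-\Theta$,
$$|X(D,D)|+2|Y(D)|\le\frac{Ch}\delta\big(1+\nu(D)^2\big)\le C\delta m\|D\|_F^2+\frac{Ch}{\delta}.$$
Here we used $\|D\|\le2\kappa$.

The squared loss of $\Theta+D$ minus that of $\Theta$ is $\mathcal L(D)=\sum_t\|Dz_t\|^2-2Y(D)$. Taking $\delta$ to be a small constant gives
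$$cm\|D\|_F^2-C_2(H(V)+y)\le\mathcal L(D)\le Cm\|D\|_F^2+C_2(H(V)+y).$$
Set $\beta=C_2$. Comparing the minimizer with $(V_0,\Theta_0)$ yields
$$cm\|\Delta_m\|_F^2\le Cm\|\Theta-\Theta_0\|_F^2+2C_2(H(V_0)+y).$$
Integrating this tail bound over $y$ proves the lemma. ∎

### 5.3 Proof of Lemma 3

Let $\mathcal F$ be generated by $(w_t,\eta_t)_{t\le m}$. Then $\Delta=\Delta_m$ is $\mathcal F$-measurable, $\|\Delta\|\le2\kappa$, and $r_t=\Delta z_t+w_t$.

We first decouple the two blocks. For $t\in I_1$, let $z_t'$ be the value that $z_t$ would take if the state were reset to zero at time $m+1$. For $t\in I_2$, reset at time $3m+1$ instead. Put $r_t'=\Delta z_t'+w_t$. Given $\mathcal F$, the two primed blocks are independent, identically distributed, centered Gaussian vectors with covariance of norm at most $C$.

The variables $\|z_t\|$, $\|r_t\|$ and their primed versions have $L^4$ norm at most $C\sqrt N$. The variables $\|z_t-z_t'\|$ and $\|r_t-r_t'\|$ have $L^4$ norm at most $C\sqrt N\rho^m$. By Hölder's inequality, passing to primed variables changes $\hat e_m$ in $L^1$ by at most $CN\rho^m$ if $m\le\sqrt N$. If $m>\sqrt N$, the change is at most $CN^2\rho^m\le CNm^2\rho^m$. Both are at most $CN/m$, so we may work with the primed variables.

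Let $\Sigma=m^{-1}\sum_{t\in I_1}\mathbb Ez_t'z_t'^\top$. Then $cI\preceq\Sigma\preceq CI$.

*Case $m\le\sqrt N$.* Take $e_m=\operatorname{tr}(\Delta\Sigma\Delta^\top)$. Given $\mathcal F$, the average $m^{-1}\sum_{I_1}\|r'_t\|^2$ has mean $e_m+\operatorname{tr}\Phi$ and, by Lemma 7, variance at most $CN/m$. The variable $\|x_1\|^2=\|w_0\|^2$ has mean $\operatorname{tr}\Phi$ and variance at most $CN$. The $L^1$ error is therefore at most $C\sqrt N\le CN/m$.

*Case $m>\sqrt N$.* Take $\Gamma=\Delta\Sigma$ and $e_m=\|\Gamma\|_F^2$. Given $\mathcal F$, the matrices $S_1',S_2'$ are independent with mean $\Gamma$ and a common covariance operator $\mathcal C$. For a fixed matrix $U$, Lemma 7 shows that
$$\langle U,S_1'\rangle=m^{-1}\sum_{t\in I_1}r_t'^\top Uz_t'$$
has conditional variance at most $C\|U\|_F^2/m$. So $\|\mathcal C\|\le C/m$, and $\mathcal C$ acts on a space of dimension $2N^2$. It follows that $\langle S_1',S_2'\rangle$ has conditional mean $e_m$ and conditional variance
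$$2\langle\Gamma,\mathcal C\Gamma\rangle+\operatorname{tr}(\mathcal C^2)\le Ce_m/m+CN^2/m^2.$$
Lemma 2 gives $\mathbb Ee_m\le CN^2/m$, so the $L^2$ error is at most $CN/m$. ∎

### 5.4 Proof of Lemma 4

Sums and products over $t$ run from $\tau$ to $T-1$. Let $\lambda=1/(8\kappa)$, and define the following functions of $\Theta'$:
$$\delta_t=(\Theta'-\Theta)z_t,\qquad \ell_t=\|\delta_t\|^2-2\langle\delta_t,w_t\rangle,\qquad f_t=\lambda\|\delta_t\|^2-2\lambda\ell_t.$$
Then $\mu_{t+1}=\mu_te^{-\lambda\ell_t}/Z_t$, where $Z_t=\mu_t(e^{-\lambda\ell_t})$. Consequently,
$$0\le\mathrm{KL}(\mu_{t+1}\|\mu_t)=-\lambda\mu_{t+1}(\ell_t)-\log Z_t.$$
The Gibbs variational inequality gives $\mu_{t+1}(f_t)\le\mathrm{KL}(\mu_{t+1}\|\mu_t)+\log\mu_t(e^{f_t})$. We may double the nonnegative divergence term, and the terms in $\ell_t$ then cancel:
$$\lambda\,\mu_{t+1}(\|\delta_t\|^2)\le-2\log Z_t+\log\mu_t(e^{f_t}).\tag{10}$$

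We have $f_t=4\lambda\langle\delta_t,w_t\rangle-\lambda\|\delta_t\|^2$. Given the history before $w_t$ is drawn, $e^{f_t}$ has mean at most $\exp((8\lambda^2\kappa-\lambda)\|\delta_t\|^2)=1$. By Jensen's inequality, the last term of (10) has nonpositive conditional mean.

The normalizing constants telescope:
$$\prod_tZ_t=\mu\big(e^{-\lambda\sum_t\ell_t}\big)\ge\mu(\Theta_1)\,e^{-\lambda\sum_t\ell_t(\Theta_1)}.$$
Also $\hat w_t-w_t=-\mu_{t+1}(\delta_t)$. Summing (10), taking expectations and using convexity, we obtain
$$\mathbb E\sum_t\|\hat w_t-w_t\|^2\le16\kappa\log\frac1{\mu(\Theta_1)}+2\,\mathbb E\sum_t\|(\Theta_1-\Theta)z_t\|^2.\tag{11}$$

It remains to account for truncation. Let $W=\sum_{s=0}^{T-1}\|w_s\|^2$. If truncation occurs, it adds at most $W$ to the total squared error. If in addition $W\le4\kappa NT$, the triangle inequality gives $\sum_t\|\hat w_t-w_t\|^2\ge4\kappa NT\ge W$. In all cases,
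$$\sum_t\|\tilde w_t-w_t\|^2\le2\sum_t\|\hat w_t-w_t\|^2+W\cdot1_{\{W>4\kappa NT\}}.$$
We have $\mathbb EW\le\kappa NT$ and $\operatorname{Var}W\le2\kappa^2NT$. On $\{W>4\kappa NT\}$ we have $W\le\frac{16}9(W-\mathbb EW)^2/(4\kappa NT)$. The last term therefore has mean at most $\kappa$, and (11) completes the proof. ∎

### 5.5 Proof of Lemma 5

The case $n=1$ is trivial. The space $V_G$ depends only on the orbits of $G$ on ordered pairs.

By Lemma 8(i), $G=\langle U,g\rangle$ with $U$ solvable. Apply Lemma 8(iv) to the action of $U$ on ordered pairs. This gives $U'\le U$ with at most $2\log_2n$ generators and the same orbits on pairs. Then $\langle U',g\rangle$ has the same orbits on pairs as $G$.

Thus $V_G$ is determined by $g$, a maximal solvable subgroup of $\mathrm{Sym}(n)$ containing $U$, and $\lfloor2\log_2n\rfloor$ elements of that subgroup. By Lemma 8(ii) and (iii), the number of choices is at most
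$$n!\cdot2^{17n}n!\cdot24^{(2n/3)\log_2n}\le\exp(Cn\log n).\qquad∎$$

### 5.6 Proof of Lemma 6

Set $\epsilon^4=a\min\{1,sh/(NT)\}$ for a small absolute constant $a\le3^{-4}$. Let $\mathbb P_M$ be the law of the trajectory when $B=\epsilon M$, and let $\mathbb P_0$ be its law when $B=0$. We may assume that the regret is finite under every $\mathbb P_M$.

In singular coordinates of $M$, the system splits into scalar systems. Hence $P\preceq\frac43I$, $\|F\|\le\frac12$ and $K=kM^\top$, where $k\in[\epsilon/3,\epsilon]$ does not depend on $M$. Put
$$X_M=\sum_{t<T}\|u_t+kM^\top x_t\|^2.$$
Under $\mathbb P_M$ we have $x_{t+1}=Fx_t+\epsilon M(u_t+Kx_t)+w_t$. Therefore
$$\mathbb E_M\|x_T\|^2\le\tfrac83\big(2N+\epsilon^2\mathbb E_MX_M\big),\qquad\mathbb E_M\sum_{t<T}\|x_t\|^2\le C(NT+\mathbb E_MX_M).$$
By (3) and the first bound, $\mathrm{Reg}_T\ge\frac12\mathbb E_MX_M-CN$.

Let $\theta=k^2NT/64$. It suffices to find $M$ with $\mathbb E_MX_M>\theta/10$. Suppose there is none. Then $\mathbb E_M\sum_t\|u_t\|^2\le C\epsilon^2NT$ for every $M$, and
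$$\mathrm{KL}(\mathbb P_M\|\mathbb P_0)=\frac{\epsilon^2}{2s}\,\mathbb E_M\sum_{t<T}\|Mu_t\|^2\le Ca\min\{h,NT/s\}.\tag{12}$$
Let $p$ and $q$ be the averages over $M$ of $\mathbb P_M(X_M\le\theta)$ and $\mathbb P_0(X_M\le\theta)$, respectively. Markov's inequality gives $p\ge0.9$.

To bound $q$, fix $M\ne M'$ and let $D=(M-M')^\top$. Under $\mathbb P_0$, for $t\ge1$, the vector $Dx_t$ is Gaussian given the past, with covariance $sDD^\top$. Since $\|D\|\le2$, Lemma 7 gives
$$\mathbb E_0\big[e^{-\|Dx_t\|^2/(8s)}\mid\text{past}\big]\le\det(I+DD^\top/4)^{-1/2}\le e^{-\|D\|_F^2/16}\le e^{-N/(32s)}.$$
If $X_M\le\theta$ and $X_{M'}\le\theta$, then $\sum_{t<T}\|Dx_t\|^2\le NT/16$. By Chernoff's bound, this event has $\mathbb P_0$-probability at most $e^{-NT/(128s)}$ for $T\ge2$.

Applying the Cauchy–Schwarz inequality to the average of the indicators of $\{X_M\le\theta\}$ gives
$$q^2\le e^{-h}+e^{-NT/(128s)}.$$
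Since $e^h\ge2$ and $s\le2N$, we have $q\le0.8$ once $T$ exceeds an absolute constant.

By data processing and convexity, the average divergence in (12) is at least the binary divergence $\mathrm{kl}(p,q)$. Pinsker's inequality and the bound $\log2$ on binary entropy give
$$\mathrm{kl}(p,q)\ge\max\{0.02,\ 0.9\log(1/q)-\log2\}\ge c\min\{h,NT/s\}.$$
For small $a$ this contradicts (12). ∎

### 5.7 Proofs of Corollary 1 and Proposition 2

By Hoeffding's inequality and greedy selection, there is a set $\mathcal Z\subset\{\pm1\}^n$ of size at least $e^{n/8}$ with pairwise Hamming distances at least $n/4$.

*Corollary 1.* For (i), apply Theorem 2 to the single space $V_G$ with weight $2d^2nL$. The lower bound is the first construction in §4.4.

For (ii), there are at most $L^n$ partitions into $L$ classes, and each has $r(G)\le L^2+L$. Give each the weight $2(L^2+L)+n+n\log(2L)$. For the lower bound, apply Lemma 6 to $M=\operatorname{diag}(\sigma)$ with $\sigma\in\mathcal Z$.

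For (iii), give each pattern with $s$ positions per row the weight $Ns\log(2eN/s)$.

*Proposition 2.* For (i), apply Lemma 6 to $M=\mathbf 1\sigma^\top/n$ with $\sigma\in\mathcal Z$. Here $s=n+1$, $\operatorname{tr}\Phi=2n$, $\|M-M'\|_F^2\ge1$ and $h\ge n/8$. Agents with the same sign in $\sigma$ are exchangeable.

For (ii), use orthogonal matrices $M$ with $M\mathbf 1=\mathbf 1$. They form a copy of the orthogonal group in dimension $n-1$. Lemma 9 with $b=1$ gives squared distances at least $n-1\ge n/2$ and $h\ge(n-1)^2/16$.

In each lower bound, the term $-CN$ is absorbed when $T\ge T_0$. ∎

### 5.8 Proof of Proposition 1

Write the returned gain as $28J$, and put $F_J=I/2-J$. Under $B_0$, its cost is that of the gain $J$ in the problem with $B=R=I$. The optimal gain of that problem is $kI$ with $k\ge1/4$.

Let $\mathcal E$ be the event that $F_J$ is stable and the excess average cost under $B_0$ is at most $\delta n$. If the first alternative fails, then $\mathbb P_0(\mathcal E)\ge1/2$, where $\mathbb P_0$ is the law of the data under $B_0$. On $\mathcal E$, (3) gives $\sum_j\|(J-kI)F_J^j\|_F^2\le\delta n$. Hence
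$$Y=(J-kI)(2I-F_J)^{-1}=\sum_{j\ge0}2^{-j-1}(J-kI)F_J^j$$
satisfies $\|Y\|_F^2\le\delta n$. Direct multiplication shows that $J(2I-F_J)^{-1}=(kI+\frac32Y)/(k+\frac32)$.

Under $B_\sigma$, the closed loop is $F_\sigma=F_J+14\sigma\sigma^\top J/n$. On $\mathcal E$,
$$\frac{\det(2I-F_\sigma)}{\det(2I-F_J)}=1-\frac{14}n\sigma^\top J(2I-F_J)^{-1}\sigma\le-1+\frac{14}n|\sigma^\top Y\sigma|.$$
The denominator is positive. So $F_\sigma$ has a real eigenvalue greater than $2$ whenever $\mathcal E$ holds and $|\sigma^\top Y\sigma|<n/14$.

Draw $\sigma$ uniformly and let $\mathbb P$ be the joint law of $\sigma$ and the data. Let $\Lambda_\sigma$ be the likelihood ratio of $B_\sigma$ against $B_0$. For an independent copy $\sigma'$, put $\omega=\langle\sigma,\sigma'\rangle/n$. A Gaussian integral gives
$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=\big((1-\omega^2/4)^2-\omega^2/16\big)^{-m/2}\le e^{m\omega^2}.$$
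The variable $\sqrt n\,\omega$ is $1$-sub-Gaussian and $m\le n/20$. Therefore
$$\mathbb Ee^{m\omega^2}\le0.9^{-1/2},\qquad \mathbb E\big[\langle\sigma,\sigma'\rangle^4e^{m\omega^2}\big]\le Cn^2.$$

The first bound controls the $\chi^2$ divergence. It shows that the law of the data under $\mathbb P$ is within total variation $1/8$ of $\mathbb P_0$, so $\mathbb P(\mathcal E)\ge3/8$. The second bound and the Cauchy–Schwarz inequality give
$$\mathbb E\big[1_{\mathcal E}(\sigma^\top Y\sigma)^2\big]=\mathbb E_0\big[1_{\mathcal E}\langle Y\otimes Y,\ \mathbb E_\sigma\Lambda_\sigma\sigma^{\otimes4}\rangle\big]\le\delta n\,\big(\mathbb E[\langle\sigma,\sigma'\rangle^4e^{m\omega^2}]\big)^{1/2}\le C\delta n^2.$$
By Markov's inequality, $F_\sigma$ is unstable with probability at least $3/8-C\delta$. This is at least $1/4$ for small $\delta$, and so the same holds for some fixed $\sigma$. ∎

## Appendix A. Auxiliary Lemmas

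**Lemma 7 (Gaussian quadratic forms).** Let $g\sim\mathcal N(0,\Sigma)$ and let $Y$ be a square matrix. Then $\operatorname{Var}(g^\top Yg)\le2\|\Sigma\|^2\|Y\|_F^2$. For $v>0$, with probability at least $1-2e^{-v}$,
$$|g^\top Yg-\mathbb Eg^\top Yg|\le C\|\Sigma\|\big(\sqrt v\,\|Y\|_F+v\|Y\|\big).$$
For every vector $a$ and every $\lambda>0$, $\mathbb Ee^{-\lambda\|a+g\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}$.

The tail bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The other two statements follow by diagonalization.

**Lemma 8 (Permutation groups).**

(i) Every finite group is generated by a solvable subgroup and one further element (Aschbacher and Guralnick, 1982, Theorem A).

(ii) $\mathrm{Sym}(n)$ has at most $2^{17n}$ conjugacy classes of maximal solvable subgroups (Pyber, 1993a).

(iii) A solvable subgroup of $\mathrm{Sym}(n)$ has order at most $24^{(n-1)/3}$ (Dixon, 1967).

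(iv) A permutation group of degree $k$ has a subgroup with the same orbits and at most $\log_2k$ generators (Lovász; see Pyber, 1993b, Theorem 1.5, and Xia and Zheng, 2026, Theorem 3.2).

Part (i) depends on the classification of finite simple groups.

**Lemma 9 (Orthogonal packing).** Let $E_j$ be orthogonal projections of rank one or two that sum to $I_b$. Among the matrices $\sum_jE_j\otimes O_j$, with each $O_j$ orthogonal of size $p$, there are at least $\exp(bp^2/16)$ whose pairwise squared Frobenius distances are at least $bp$.

*Proof.* For a Haar orthogonal matrix $O$, the odd moments of $\operatorname{tr}O$ vanish. The moment of order $2i$ is the dimension of the invariant subspace of $(\mathbb R^p)^{\otimes2i}$. By the first fundamental theorem of invariant theory, this is at most $(2i-1)!!$. Hence $\mathbb Ee^{t\operatorname{tr}O}\le e^{t^2/2}$.

Fix a matrix $M$ of the stated form, and draw $M'$ with independent Haar blocks. Then $\langle M,M'\rangle$ is sub-Gaussian with variance proxy $\sum_j(\operatorname{rank}E_j)^2\le2b$. Since $\|M-M'\|_F^2=2bp-2\langle M,M'\rangle$,
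$$\mathbb P\big(\|M-M'\|_F^2<bp\big)\le e^{-bp^2/16}.$$
The open balls of squared radius $bp$ around a maximal separated set cover all matrices of this form. The claim follows. ∎
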